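# Dynamic Membership at Small Error Rates: A Tight Space Bound and a Chain Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. showed that a static filter for $n$ positive and $\lambda n$ negative items with false positive rate $\epsilon$ needs $g(\lambda)-g(\epsilon\lambda)$ bits per positive item, up to lower-order terms, where $g(x)=(1+x)\log(1+x)-x\log x$. We determine the corresponding bound under insertions and deletions when $n\to\infty$ and $\epsilon\to0$, with free randomness and no limit on running time. Uniformly over all $\lambda\ge1$, the optimal space per item is $g(\lambda)-\varphi(\epsilon\lambda)\pm o(1)$, where $\varphi(c)$ is the *piecewise linear* interpolation of $\log(1+c)$ at the integers. This joins the exact dictionary bound to the theorem of Kuszmaul, Liang and Zhou, which requires $\epsilon\lambda\to\infty$. We also prove a dynamic chain rule. For fixed integers $k=1+\epsilon\lambda\le k'=1+\epsilon'\lambda$ and $n,\lambda\to\infty$, an optimal dynamic filter of rate $\epsilon'$ can be the first stage of an optimal one of rate $\epsilon$ if and only if $k$ divides $k'$.

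## 1 Introduction

A filter stores a set of $n$ items, called keys, from a universe of $(1+\lambda)n$ items. It accepts every key, and accepts any other item with probability at most $\epsilon$. Carter et al. [3] gave space bounds for **exact membership** ($\epsilon=0$) and **approximate membership** ($\lambda\to\infty$). Li et al. [14] unified them for **general membership**: the cost per key is

$$f(\epsilon,\lambda)=g(\lambda)-g(\epsilon\lambda),\qquad g(x):=(1+x)\log(1+x)-x\log x .$$

Their chain rule, an equivalent form of this bound, says that a static problem splits into a coarse stage and a fine stage at no cost in space. They also observed that the rule fails for dynamic sets.

With insertions and deletions, tight bounds were known at two extremes. Write $c=\epsilon\lambda$ for the number of false positives allowed per key. For $c\to0$, an exact dictionary with $g(\lambda)$ bits per key is optimal. For $c\to\infty$ and $\epsilon\to0$, Kuszmaul, Liang and Zhou [12] proved that $\log(e/\epsilon)$ is optimal. In between, we know of no earlier lower bound above the static one.

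**We close this gap for vanishing error rates.** As $n\to\infty$ and $\epsilon\to0$, uniformly in $\lambda\ge1$,

$$f_{\rm dyn}(\epsilon,\lambda)=g(\lambda)-\varphi(\epsilon\lambda)\pm o(1),$$

$$\varphi(c):=\log k+(1+c-k)\log\left(1+\tfrac1k\right),\qquad k=\lfloor 1+c\rfloor .$$

The fingerprint method suggests that false positives should save $\log(1+c)$ bits per key. The true saving is strictly smaller whenever $c$ is not an integer (**Table 1**).

| False positives per key, $c$ | 1/2 | 1 | 3/2 | 2 |
|---|---|---|---|---|
| Static saving $g(c)$ [14] | 1.377 | 2 | 2.427 | 2.755 |
| $\log(1+c)$ | 0.585 | 1 | 1.322 | 1.585 |
| **Dynamic saving $\varphi(c)$** | **0.5** | **1** | **1.292** | **1.585** |

*Table 1: Bits per key saved over an exact dictionary.*

Our results have limits. They concern space only and treat randomness as free. The error term vanishes slowly with $\epsilon$, so we do not obtain the exact optimum at a fixed $\epsilon>0$. The chain rule is settled only at integer values of $c$.

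**Paper Organization and Key Contributions.**

**(A, §2.2)** We prove the lower bound, with no assumption of history independence or monotonicity. Given the memory state and $o(n)$ further bits, the keys turn out to form a maximal independent set of a known graph. Counting such sets produces $\varphi$.

**(B, §2.3)** We prove that a lossless two-stage dynamic filter between the integer points $k'$ and $k$ exists exactly when $k\mid k'$.

**(C, §3)** We construct a filter that meets the lower bound on update sequences of any length.

## 2 Dynamic Chain Rule Theory

### 2.1 Definition and Notations

We use the model of [12]. The universe $\mathcal U$ has $u=(1+\lambda)n$ items, with $\lambda\ge1$. A **history** is a sequence of updates starting from the empty set. It inserts only absent items, deletes only present items, and never holds more than $n$ keys.

A **dynamic filter** of rate $\epsilon$ has $m$ bits of memory and a free read-only random tape. Updates and queries are functions of the tape, the memory and the item. After any fixed history, every key is accepted on every tape, and each other item is accepted with probability at most $\epsilon$. The least possible $m$ is denoted by $nf_{\rm dyn}(\epsilon,\lambda)$.

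Put $c=\epsilon\lambda$ and $a=1+c$, and let $\mathrm{Acc}(M)$ be the set of items accepted in state $M$. After a random history independent of the tape,

$$\mathbb E|\mathrm{Acc}(M)|\le an. \tag{1}$$

Logarithms are binary. **All entropies are conditioned on the tape**, and "determines" means "determines given the tape". Expectations include the tape. We use the standard estimate $ng(\lambda)-O(\log n)\le\log\binom un\le\log\sum_{i\le n}\binom ui\le ng(\lambda)$.

Gibbs' inequality gives $H(X\mid\Theta)\le\mathbb E\log(1/w_\Theta(X))$ for any nonnegative weights $w_\Theta$ of total at most 1. Suppose $\Theta$ determines a set $A\supseteq Z$. The weights $t^{|Z|}(1+t)^{-|A|}$, for $0<t\le1$, give

$$H(Z\mid\Theta)\le\mathbb E|Z|\log(1/t)+\mathbb E|A|\log(1+t). \tag{2}$$

In particular, $H(Z\mid\Theta)\le\mathbb E|A|$.

### 2.2 Space Lower Bound

**Theorem 2.1 (Space Lower Bound).** *There is an absolute constant $\epsilon_0>0$ such that for all $n\ge2$, $\lambda\ge1$ and $0\le\epsilon\le\epsilon_0$,*

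$$f_{\rm dyn}(\epsilon,\lambda)\ge g(\lambda)-\varphi(\epsilon\lambda)-O\!\left((\log1/\epsilon)^{-1/17}+\frac{\log n}{n}\right).$$

The proof needs three lemmas and a counting procedure. For these, assume that $\lambda$ exceeds a large absolute constant and that $m\le n\log(4u/n)$. Set

$$\eta=(\log\lambda)^{-1/8},\qquad b=\lceil800\eta^{-6}\rceil,\qquad\Gamma=2a+\log(4/\eta).$$

Reserve a set $W$ of $\lceil\eta u\rceil\ge n$ items, and let $V=\mathcal U\setminus W$ and $v=|V|\ge u/2$. Since $\binom un/\binom vn\le\left(\frac{u-n}{v-n}\right)^n$,

$$\log\binom vn\ge ng(\lambda)-O(\eta n+\log n). \tag{3}$$

Call a random history **admissible** if it is independent of the tape and its final set $S$ is a uniform $n$-subset of $V$. Fix such a history, with final state $M$. Given $M$ and the tape, define:

- $\mathscr S$, the family of possible values of $S$;
- $A\subseteq\mathrm{Acc}(M)$, the union of the members of $\mathscr S$;
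- $\pi_y$, the conditional probability that $y\in S$.

A set $Z$ **excludes** an item $y$ if no member of $\mathscr S$ contains $Z\cup\{y\}$. Supersets of $Z$ then exclude $y$ too.

Assign each key independently and uniformly to one of $b$ batches $X_1,\dots,X_b$. Let $B$ be the set of $y\in A\setminus S$ that no single batch excludes. The first lemma is where deletions enter.

**Lemma 2.2.** $\ \mathbb E\sum_{y\in B}\pi_y=O(b\Gamma n/\log\lambda)$.

*Proof.* Condition on the batch sizes $n_1,\dots,n_b$, which are independent of the history and the tape. Write $X=(X_1,\dots,X_b)$, and write $X_{-j}$ for all batches except $X_j$.

*Step 1: $B$ has low entropy given $X_{-j}$.* Starting from $M$, delete $X_j$ and insert an independent uniform $n_j$-subset $T_j$ of $W$, each in increasing order. Call the new state $M_j$ and the new set $S_j$.

These updates are also valid for every member of $\mathscr S$ containing $X_j$, because that member avoids $W$. They lead to the same state $M_j$. There are no false negatives, so $B\subseteq\mathrm{Acc}(M_j)$.

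We have $H(S_j)=\log\binom v{n-n_j}+\log\binom{|W|}{n_j}\ge n\log(\eta u/n)$. By (1) and (2),

$$H(M_j\mid S_j)=H(M_j)-H(S_j)+H(S_j\mid M_j)\le n\log(4/\eta)+an .$$

The pair $(X_{-j},T_j)$ determines $S_j$, and $T_j$ is independent of $(B,X)$. Hence

$$H(B\mid X_{-j})=H(B\mid X_{-j},T_j)\le H(M_j\mid S_j)+H(B\mid M_j)\le\Gamma n .$$

*Step 2: $B$ has low entropy.* The batches are nearly independent. Since $v\ge2n$,

$$H(X_j\mid X_{<j})-H(X_j\mid X_{-j})\le\log\frac{\binom v{n_j}}{\binom{v-n+n_j}{n_j}}\le n_j .$$

So $\mathrm I(B;X_j\mid X_{<j})\le n_j+\mathrm I(B;X_j\mid X_{-j})\le n_j+\Gamma n$. Summing over $j$ and adding $H(B\mid X)\le\Gamma n$ gives $H(B)=O(b\Gamma n)$.

*Step 3: a small set of low entropy meets a uniform set in few items.* Draw $S^*$ afresh from the law of $S$ given $M$ and the tape. Then $S^*$ is uniform and independent of the tape. Moreover, $r=|S^*\cap B|$ satisfies $\mathbb Er=\mathbb E\sum_{y\in B}\pi_y$.

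Describe $S^*$ by giving $B$, then $S^*\cap B$, then the rest. Since $\binom vi/\binom v{i-1}\ge(v-n)/n$ for $1\le i\le n$,

$$\log\binom vn\le H(B)+an+\mathbb E\log\binom v{n-r}\le O(b\Gamma n)+\log\binom vn-\mathbb Er\cdot\log\frac{v-n}n .$$

As $\log\frac{v-n}n=\Omega(\log\lambda)$, the lemma follows. ∎

The next lemma lets us pass from exclusion by a batch to exclusion by one key. It is a statement of Friedgut–Bourgain type [6, 11], which we prove directly. For a fixed set $S$, let $S[t]$ contain each element independently with probability $t$.

**Lemma 2.3.** *Let $S$ be finite and nonempty, and let $h:2^S\to\{0,1\}$ be increasing. If $\mathbb P[h(S[\eta]\cup\{x\})=0]\ge\eta$ for every $x\in S$, then $\mathbb P[h(S[1/b])=1]\le1/(2b)$.*

*Proof.* Write $\kappa(t)=\mathbb Eh(S[t])$, $\kappa_x(t)=\mathbb Eh(S[t]\cup\{x\})$ and $\gamma=2/\eta^2$. For $0<t\le\eta$, the union of $r=\lfloor\eta/t\rfloor\ge\eta/(2t)$ independent copies of $S[t]$ has rate at most $\eta$. Thus $\eta\le(1-\kappa_x(t))^r$, and

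$$\kappa(t)\le\kappa_x(t)\le\ln(1/\eta)/r\le\gamma t. \tag{4}$$

Put $s=1/b$, $z=\gamma s<1$ and $\kappa=\kappa(s)\le z$. We may assume $\kappa>0$. Expand $h(S[s])$ in the orthonormal basis of products of $\chi_x=(\mathbf 1[x\in S[s]]-s)/\sqrt{s(1-s)}$. Its degree-one part is

$$L=\sum_x\Delta_x(\mathbf 1[x\in S[s]]-s),\qquad\Delta_x=\mathbb E[h\mid x\in S[s]]-\mathbb E[h\mid x\notin S[s]] .$$

By (4), $0\le\Delta_x\le z$. Let $\omega=\mathbb EL^2=\mathbb E[hL]$. The summands of $L$ are independent, centered and bounded by $z$, so $\mathbb EL^4\le3\omega^2+z^2\omega$. Hölder's inequality gives $\omega^4\le\kappa^3(3\omega^2+z^2\omega)$. Hence $\omega^2\le6\kappa^3$ or $\omega^3\le2z^2\kappa^3$. In both cases $\omega\le3\kappa\sqrt z$.

Now take $t=s/\sqrt z\in(s,\eta]$, and obtain $S[s]$ by keeping each element of $S[t]$ with probability $s/t$. The variables $\mathbb E[\chi_x\mid S[t]]$ are independent and centered, with variance $\frac{s(1-t)}{t(1-s)}\le\sqrt z$. Let $\psi=\mathbb E[h(S[s])\mid S[t]]$. Treating degrees $0$, $1$ and at least $2$ separately,

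$$\mathbb E\psi^2\le\kappa^2+\sqrt z\,\omega+z\kappa\le5z\kappa .$$

Since $h$ is increasing, $\psi$ vanishes unless $h(S[t])=1$. By Cauchy–Schwarz and (4),

$$\kappa^2=(\mathbb E\psi)^2\le\kappa(t)\,\mathbb E\psi^2\le5z^{3/2}\kappa .$$

So $\kappa\le5(\gamma/b)^{3/2}\le1/(2b)$, because $b\ge100\gamma^3$. ∎

**Lemma 2.4 (Structure).** *There is a variable $Y$, generated from $M$, $S$ and fresh coins, with $H(Y\mid M)=O(a\eta\log^2(1/\eta)\,n)$ and the following property. The pair $(M,Y)$ determines a set $Z\subseteq S$ with $\mathbb E|Z|\le2a\eta n$, and a graph $G$ on a subset of $A\setminus Z$, such that $S\setminus Z$ is a maximal independent set of $G$.*

*Proof.* Let $Z=S[\eta]\cup\{x\in S:\pi_x<\eta\}$. Then $\mathbb E|Z|\le\eta n+\eta\,\mathbb E|A|\le2a\eta n$.

Form a graph whose vertices are the items $y\notin Z$ that have $\pi_y\ge\eta$ and are not excluded by $Z$. Join $y$ and $y'$ if no member of $\mathscr S$ contains $Z\cup\{y,y'\}$. The set $S\setminus Z$ is independent in this graph. Let $Q$ be the set of vertices outside $S$ with no neighbor in $S\setminus Z$. Remove $Q$ to obtain $G$, and put $Y=(Z,Q)$. Then $S\setminus Z$ is maximal independent in $G$.

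It remains to bound $|Q|$. Fix the tape, $M$, $S$ and $y\in A\setminus S$, and let $h$ indicate the subsets of $S$ that exclude $y$. If $y\in Q$, then $h(S[\eta]\cup\{x\})=0$ for all $x\in S$. There are two cases.

- If the hypothesis of Lemma 2.3 fails, then $\mathbb P[y\in Q]<\eta$.
- If it holds, a union bound over the $b$ batches gives $\mathbb P[y\in B]\ge1/2$.

Thus $\mathbb P[y\in Q]\le\eta+2\,\mathbb P[y\in B]$. Every $y\in Q$ has $\pi_y\ge\eta$, so Lemma 2.2 gives

$$\mathbb E|Q|\le\eta an+\frac2\eta\,\mathbb E\sum_{y\in B}\pi_y=O(\Gamma\eta n).$$

Apply (2) with $t=\eta$ to $Z$ and $Q$, which are both subsets of $A$. ∎

**Branching.** We count maximal independent sets by the minimum-degree recursion of Wood [19]. The resulting bound is a weighted form of Nielsen's theorem [17].

Let $I$ be a maximal independent set of a graph. Pick a component and a vertex of minimum degree in it, and list the closed neighborhood of that vertex as $w_1,\dots,w_d$. By maximality, some $w_i$ lies in $I$. Record the first such $i$, and remove

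$$R_i=N[w_i]\cup\{w_1,\dots,w_{i-1}\},\qquad\text{which has }|R_i|\ge d .$$

Then $I\setminus\{w_i\}$ is maximal independent in what remains, so the step can be repeated. All choices, including when to stop, follow fixed rules that depend only on the current graph.

Suppose every possible step satisfies $\sum_i\beta^{-|R_i|}\le\alpha$. Give the weight $\alpha^{-j}\beta^{-r}$ to a record $\tau$ with $j$ steps and $r$ removed vertices. By induction these weights total at most 1. For the graph of Lemma 2.4, Gibbs' inequality gives

$$H(\tau\mid M,Y)\le\mathbb E[\,j\log\alpha+r\log\beta\,]. \tag{5}$$

*Proof of Theorem 2.1.* Let $\ell=\log(1/\epsilon)$.

*Case 1: $c\le\sqrt\epsilon$.* Insert a uniform $n$-subset $S$ of $\mathcal U$. By (1) and the concavity of $g$, we have $H(S\mid M)\le\mathbb E\log\binom{|\mathrm{Acc}(M)|}n\le ng(c)$. So $m\ge\log\binom un-ng(c)$. This suffices, since $g(c)=O(\epsilon^{1/3})$ and $\varphi\ge0$.

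*Case 2: $\sqrt\epsilon<c\le\ell^{1/16}$.* Here $\log\lambda>\ell/2$. We may assume $m\le n\log(4u/n)$, since this quantity exceeds $ng(\lambda)$. Insert a uniform $n$-subset of $V$ and apply Lemma 2.4.

Put $k=\lfloor a\rfloor$, $\beta=1+1/k$ and $\alpha=k\beta^{-k}$. Over the positive **integers** $d$, the quantity $d\beta^{-d}$ is largest at $d=k$ and $d=k+1$, where it equals $\alpha$. So (5) applies. Taking $d=1$ also shows that $\alpha\beta\ge1$.

Branch until the graph is empty. Then $j=n-|Z|$ and $r\le|A|-|Z|$, and the record determines $S$. Therefore

$$H(S\mid M,Y)\le n\log\alpha+an\log\beta=n\varphi(c).$$

Adding the cost of $Y$ gives

$$H(S\mid M)\le n\varphi(c)+O(a\eta\log^2(1/\eta)\,n). \tag{6}$$

The error is $O(\ell^{-1/16}\log^2\ell\cdot n)=O(\ell^{-1/17}n)$. The claim follows from $m\ge H(S)-H(S\mid M)$ and (3).

*Case 3: $c>\ell^{1/16}$.* Restrict the filter to $n+\lfloor\ell^{1/16}n/\epsilon\rfloor$ items and apply Case 2. For every $c\ge1$ we have $g(c/\epsilon)-\varphi(c)=\log(e/\epsilon)\pm O(1/c)$. So the restriction changes the main term by only $O(\ell^{-1/16})$. ∎

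**Remark.** When $\epsilon\to0$ and $\epsilon\lambda\to\infty$, the bound becomes $\log(e/\epsilon)-o(1)$, the bound of [12]. Together with Theorem 3.1, it also measures the cost of updates as $n\to\infty$ and $\epsilon\to0$:

$$f_{\rm dyn}(\epsilon,\lambda)-f(\epsilon,\lambda)=g(c)-\varphi(c)\pm o(1).$$

The main term is positive for every $c>0$, equals one bit at $c=1$, and tends to $\log e$ as $c\to\infty$.

### 2.3 Chain Rule

In this part we fix integers $1\le k\le k'$, let $n,\lambda\to\infty$, and put $\epsilon=(k-1)/\lambda$ and $\epsilon'=(k'-1)/\lambda$.

A **two-stage filter** is a dynamic filter of rate $\epsilon$ whose memory $M$ contains a part $M'$ that is by itself a dynamic filter of rate $\epsilon'$. The second stage may read the first. The filter is **lossless** if $M'$ and $M$ both have optimal size up to $o(n)$ bits. By Theorems 2.1 and 3.1, these sizes are $n(g(\lambda)-\log k')$ and $n(g(\lambda)-\log k)$.

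**Theorem 2.5 (Dynamic Chain Rule).** *For fixed integers $1\le k\le k'$ and $n,\lambda\to\infty$, a lossless two-stage filter exists if and only if $k$ divides $k'$.*

Sufficiency is shown in §3.1. For necessity we may assume $k\ge2$. A **$k$-system** for a set $S$ is a family of $|S|$ disjoint blocks, each of size at most $k$ and each containing exactly one element of $S$. We first show that an optimal filter essentially stores such a system.

**Lemma 2.6.** *Suppose a filter of rate $(k-1)/\lambda$ uses at most $n(g(\lambda)-\log k)+o(n)$ bits. After any admissible history:*

1. *$H(S\mid M)\ge n\log k-o(n)$ and $H(M\mid S)=o(n)$.*
2. *There is a variable $Y$, generated from $M$, $S$ and fresh coins, such that $H(Y\mid M)=o(n)$ and $(M,Y)$ determines a $k$-system for $S$.*

*Proof.* The first bound follows from (3). By (6), $H(M\mid S)=H(M)-H(S)+H(S\mid M)=o(n)$.

Let $Y_0,Z,G$ be given by Lemma 2.4, and put $\alpha=k/e$ and $\beta=e^{1/k}$. Then $d\beta^{-d}\le\alpha$, with equality only at $d=k$. Branch only in components that are not $k$-cliques, until none is left.

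In a step with $d=k$, some $R_i$ has more than $k$ vertices. Otherwise every $w_i$ would have degree $k-1$ and be adjacent to all earlier ones, making the component a $k$-clique. So at every step,

$$\sum_i\beta^{-|R_i|}\le\max\Big\{\max_{d\ne k}d\beta^{-d},\ (k-1)\beta^{-k}+\beta^{-k-1}\Big\}<\alpha .$$

By continuity, (5) holds with some constant $\beta_0\in(1,\beta)$ in place of $\beta$.

At the end, $n-|Z|-j=(|G|-r)/k$ cliques remain, each containing one key. Using $\log k=\log\alpha+k\log\beta$ and $\mathbb E|G|\le kn$, we get

$$\begin{aligned}n\log k-o(n)\le H(S\mid M,Y_0)&\le\mathbb E[\,j\log\alpha+r\log\beta_0+(n-|Z|-j)\log k\,]\\&=\mathbb E[\,(n-|Z|)\log\alpha+|G|\log\beta-r\log(\beta/\beta_0)\,]\\&\le n\log k+o(n)-\mathbb Er\cdot\log(\beta/\beta_0).\end{aligned}$$

Thus $\mathbb Ej\le\mathbb Er=o(n)$, and (5) gives $H(\tau\mid M,Y_0)=o(n)$. Take $Y=(Y_0,\tau)$. The blocks are the remaining cliques, together with a singleton for each key revealed by $Y$. ∎

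**Lemma 2.7.** *Let $S$ be a random set of fixed size $q\le n$. Suppose $\Theta$ determines a $k$-system $\mathcal D$ and a $k'$-system $\mathcal K$ for $S$, and $H(S\mid\Theta)\ge q\log k-o(n)$. Then, in expectation, all but $o(n)$ blocks of $\mathcal D$ have size $k$ and lie inside a block of $\mathcal K$.*

*Proof.* Call the other blocks bad. Reveal the keys of the blocks of $\mathcal D$ in a uniformly random order. A bad block of size less than $k$ offers at most $k-1$ choices.

A bad block $D$ of size $k$ meets some $K\in\mathcal K$ without lying inside it. With probability at least $1/k'$, it comes last among the blocks meeting $K$. The earlier keys then tell us whether the key of $D$ is in $K$, which again leaves at most $k-1$ choices. Hence

$$H(S\mid\Theta)\le q\log k-\frac{\mathbb E[\#\text{bad}]}{k'}\log\frac k{k-1}. \qquad ∎$$

*Proof of Theorem 2.5 (necessity).* We will show that, after suitable conditioning, the fine block of a key is a function of that key alone. The possible fine blocks must then partition a coarse block. Throughout, "almost all" means all but $o(n)$ in expectation.

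*Step 1: fine blocks lie in coarse blocks.* Insert a uniform $n$-subset $S$ of $V$ into a lossless filter. Lemma 2.6 gives a $k$-system $\mathcal D$ from $(M,Y)$ and a $k'$-system $\mathcal K=(K_1,\dots,K_n)$ from $(M',Y')$. For $\Theta=(M,Y,Y')$,

$$H(S\mid\Theta)\ge n\log k-o(n),\qquad H(S\mid\mathcal K)\ge n\log k'-o(n). \tag{7}$$

Let $x_i$ be the key in $K_i$. Let $C_i$ be the block of $\mathcal D$ lying inside $K_i$ if there is one, and let $C_i=K_i$ otherwise. Then $x_i\in C_i\subseteq K_i$, and $\Theta$ determines every $C_i$. By Lemma 2.7, almost all $C_i$ are blocks of $\mathcal D$ of size $k$.

*Step 2: fine blocks survive updates.* Let $q=\lfloor n/2\rfloor$, and choose an independent uniform $q$-subset $\mathcal J$ of $[n]$. Put $J=\{x_i:i\in\mathcal J\}$ and $X=S\setminus J$.

The index set of the blocks of $\mathcal D$ that meet $J$ is also uniform and independent of $(S,\Theta)$. Given this index set and $\Theta$, either of $J$ and $X$ costs at most $\log k$ bits per element. So (7) implies

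$$H(J\mid\Theta,X)\ge q\log k-o(n),\qquad H(X\mid\Theta,J)\ge(n-q)\log k-o(n). \tag{8}$$

Delete $X$ and insert a uniform $(n-q)$-subset $T$ of $V\setminus S$, each in increasing order. The extended history is admissible, with final set $\tilde S=J\cup T$ and state $\tilde M$. Lemma 2.6 gives a $k$-system $\tilde{\mathcal D}$ for $\tilde S$, determined by $(\tilde M,\tilde Y)$, with

$$H(\tilde{\mathcal D}\mid\tilde S)\le H(\tilde M\mid\tilde S)+H(\tilde Y\mid\tilde M)=o(n). \tag{9}$$

The set $T$ is nearly independent of what came before:

$$\mathrm I(T;S,J,\Theta)=\log\binom v{n-q}-\log\binom{v-n}{n-q}=o(n). \tag{10}$$

Let $\tilde\Theta=(\Theta,X,T,\tilde Y)$. Since $(M,X,T)$ determines $\tilde M$, (8) and (10) give $H(J\mid\tilde\Theta)\ge q\log k-o(n)$. Moreover, $\tilde\Theta$ determines two $k$-systems for $J$: the blocks of $\mathcal D$ that miss $X$, and the blocks of $\tilde{\mathcal D}$ that miss $T$. By Lemma 2.7 they almost all coincide.

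So for almost all $i\in\mathcal J$, the set $C_i$ is the block of $\tilde{\mathcal D}$ containing $x_i$. By (2), listing the exceptions and their sets $C_i\subseteq K_i$ costs $o(n)$ bits. With (9), this gives $H(C_{\mathcal J}\mid\mathcal K,\mathcal J,x_{\mathcal J},T)=o(n)$. By (10) we may drop $T$. Therefore

$$H(x_{\mathcal J},C_{\mathcal J}\mid\mathcal K,\mathcal J)\le q\log k'+o(n). \tag{11}$$

*Step 3: reduction to one block.* Let $i$ be uniform in $[n]\setminus\mathcal J$, and let $\Lambda=(\mathcal K,\mathcal J,x_{\mathcal J},C_{\mathcal J},i)$. We claim that

$$\begin{aligned}H(x_i,C_i\mid\Lambda)&\le\log k'+o(1),\\ H(x_i\mid\Lambda)&\ge\log k'-o(1),\\ H(x_i\mid C_i,\Lambda)&\ge\log k-o(1).\end{aligned}$$

For the first bound, reveal the pairs $(x_j,C_j)$ in random order, given $\mathcal K$. Their successive conditional entropies do not increase, by symmetry and because conditioning reduces entropy. So term $q+1$ is at most the average of the first $q$ terms, which (11) bounds.

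For the second, (7) and (11) give $H(X\mid\mathcal K,\mathcal J,x_{\mathcal J},C_{\mathcal J})\ge(n-q)\log k'-o(n)$, and we apply subadditivity. The third follows by subadditivity from the second bound in (8).

Identify $K_i$ with a subset of $[k']$. For a law of pairs $(x,C)$ with $x\in C\subseteq[k']$, consider

$$\big(\log k'-H(x)\big)+H(C\mid x)+\big(\mathbb E\log|C|-H(x\mid C)\big)+\mathbb P[|C|\ne k].$$

The four terms are nonnegative and continuous on a compact set of laws. For the law of $(x_i,C_i)$ given $\Lambda$ and the tape, their sum has expectation $o(1)$, by the claim and Step 1. Hence some law makes all four vanish.

Under that law, $x$ is uniform on $[k']$, the set $C$ is a function of $x$ and has size $k$, and $x$ is uniform on $C$ given $C$. The values of $C$ therefore partition $[k']$ into sets of size $k$, and $k\mid k'$. ∎

**Remark.** An optimal dynamic filter with three false positives per key can be refined losslessly to one false positive per key. No optimal filter with two can. The static chain rule of [14] has no such restriction.

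## 3 A Matching Filter

### 3.1 Key Insight

At integer $c$, a balanced form of the fingerprint method [3] suffices. Pad the universe to a multiple of $k$, permute it at random, and cut it into **groups** of size $k$. Store the multiset of the keys' groups, and accept the items of the stored groups.

Two given items share a group with probability at most $(k-1)/(u-1)\le(k-1)/(\lambda n)$. So the false positive rate is at most $(k-1)/\lambda$. Since $g(\lambda)\ge\log(e\lambda)$, the space before rounding up is

$$\log\binom{\lceil u/k\rceil+n}n\le n\log\big(e(\lambda/k+3)\big)\le n\big(g(\lambda)-\log k+O(k/\lambda)\big). \tag{12}$$

*Proof of Theorem 2.5 (sufficiency).* Let the first stage be this filter with groups of size $k'$, and split each group into $k'/k$ subgroups of size $k$. The second stage lists each key's subgroup number, in order of group and then of subgroup, padded to length $n$. It takes $\lceil n\log(k'/k)\rceil$ bits. Together the stages encode the multiset of subgroups, so they can be updated and have rate at most $(k-1)/\lambda$. By (12), both sizes are as required. ∎

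### 3.2 Generalization and Analysis

For other values of $c$ we mix groups of sizes $k$ and $k+1$. The description length then depends on how many keys fall in the smaller groups, and a fixed memory could overflow. A linear checksum avoids this, because it stays correct even while it cannot be decoded.

**Theorem 3.1 (Space Upper Bound).** *There are absolute constants $n_0$ and $\epsilon_0>0$ such that for all $n\ge n_0$, $\lambda\ge1$ and $0\le\epsilon\le\epsilon_0$,*

$$f_{\rm dyn}(\epsilon,\lambda)\le g(\lambda)-\varphi(\epsilon\lambda)+O(\epsilon^{1/8}+n^{-1/3}).$$

*Proof.* Let $\xi=\epsilon^{1/8}+n^{-1/3}$ and $k=\lfloor1+c\rfloor$. If $c\le\xi$, store the set exactly in $\lceil ng(\lambda)\rceil$ bits. Otherwise $\lambda>\xi/\epsilon\ge\xi^{-7}$. If $c\ge1/\xi$ or $1+c-k\le\xi$, then $\varphi(c)-\log k=O(\xi)$ and $k/\lambda=O(\xi)$, so (12) suffices.

In the remaining case, put $p=1+c-k-\xi\in(0,1)$ and $w=k(k+1)=O(\xi^{-2})$.

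*Construction.* Pad and randomly permute the universe, and cut it into $R=\lceil u/w\rceil$ **pages** of size $w$. Split each of $\lfloor pR\rfloor$ *coarse* pages into $k$ groups of size $k+1$. Split each remaining *fine* page into $k+1$ groups of size $k$. For a large absolute constant $C_0$, let

$$N=k^n(1+1/k)^{(1-p+C_0\xi)n},$$

and choose a prime $P$ between $2^{\xi n}N$ and $4\cdot2^{\xi n}N$. Note that $P>n$. Give each group an independent uniform label in $\mathbb Z_P$.

Store the multiset of the keys' pages and the sum of the keys' group labels. Both can be updated from the inserted or deleted item. Accept $y$ if its group occurs in some multiset of groups consistent with the stored data. The true multiset is consistent, so there are no false negatives.

*False positives.* Fix a set $S$ and an item $y\notin S$. Call the state *ambiguous* if a second multiset is consistent with it. If $y$ is accepted, then for some $x\in S$, either $x$ and $y$ share a group, or they share a page and the state is ambiguous. They share a group with probability at most $(k-1+p)/(\lambda n)$, and a page with probability at most $w/(\lambda n)$.

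Condition on the positions of $x$ and $y$. Each other key lands in a fine page with probability at most $1-p+O(\xi)$. Hoeffding's inequality for sampling without replacement [8] shows that the number of such keys exceeds its mean by $\xi n$ with probability at most $e^{-2\xi^2n}$. Outside this event, at most $N$ multisets of groups agree with the stored pages. Since $P>n$, each wrong one has the right sum with probability $1/P$.

The conditional probability of ambiguity is thus at most $e^{-2\xi^2n}+2^{-\xi n}$. For $n\ge n_0$ this is at most $\xi/w$, because $\xi/w=\Omega(1/n)$. A union bound over $x$ gives a false positive rate of at most $(k-1+p+\xi)/\lambda=\epsilon$.

*Space.* Apply (12) with $w$ in place of $k$, and add $\log P$. The number of bits per key is at most

$$g(\lambda)-\log w+\log k+(1-p)\log(1+1/k)+O(\xi)=g(\lambda)-\log k-p\log(1+1/k)+O(\xi),$$

which is $g(\lambda)-\varphi(c)+O(\xi)$. ∎

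## 4 Related Work

### 4.1 Static Membership Filters

Carter et al. [3] gave the exact and approximate bounds in 1978. Hurley and Waldvogel [9] (2007) applied rate–distortion theory to universes of fixed density. Li et al. [14] (2023) gave the formula $f(\epsilon,\lambda)$ and the chain rule. Guo and Li [7] (2026) treated general error measures. None of these bounds accounts for updates.

### 4.2 Dynamic Membership Filters

Arbitman, Naor and Segev [1] (2010) built succinct exact dynamic dictionaries. For large universes, Lovett and Porat [15] (2013) separated static from insertion-only filters at constant $\epsilon$, and Kuszmaul and Walzer [13] (2024) proved a bound of $n\log(1/\epsilon)+\Omega(n)$ with deletions.

The closest work is that of Kuszmaul, Liang and Zhou [12] (2025). They prove $n\log(e/\epsilon)-o(n)$ when $\epsilon=o(1)$ and $u=\omega(n/\epsilon)$. Theorem 2.1 contains this bound and also covers $u=O(n/\epsilon)$, where the answer is different.

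Chen, Shen and Yu [4] (2026) separate static from dynamic filters at every fixed $\epsilon$ when $u/n\to\infty$. There too $\epsilon\lambda\to\infty$, and our theorem does not subsume theirs. Blelloch et al. [2] (2026) give constant-time entropy-coded fingerprint filters.

### 4.3 Techniques

Applying one replacement to every set consistent with a state is the forcing step of [4]. Splitting the universe to keep insertions valid follows [12]. Lemma 2.3 belongs to the theory of coarse thresholds [6, 11], and revealing a small random sample is familiar from correlation rounding [18].

The counting of maximal independent sets is due to Moon and Moser [16], with Nielsen's refinement by size [17] and Wood's short proof [19]. Stability results in the spirit of Lemma 2.6 appear in Kahn and Park [10]. Our notion of a lossless two-stage filter is modeled on successive refinement [5].

## 5 Conclusion

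For vanishing error rates and every $\lambda\ge1$, we determined the space of dynamic general membership up to $o(n)$ bits. Updates replace the smooth static saving $g(\epsilon\lambda)$ by the piecewise linear $\varphi(\epsilon\lambda)$. Between integer points, they turn the chain rule into a divisibility condition. The exact optimum at fixed $\epsilon$, and the chain rule at non-integer points, are not settled here.
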